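# The Blind Spot of Mutual Information Surprise: Worst-Case Detection Delay on Finite Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual Information Surprise (MIS) monitors a system through the change in plug-in mutual information when new observations are pooled with old ones. We determine how long it can miss a real change. Suppose that $n$ independent observations from one law are followed by independent observations from another, on a table with at most $\sqrt n$ cells, and that the mutual information changes by at least a fixed $\varepsilon\in(0,1]$. We prove that the worst-case median delay of the MIS test, in its form for oversampled data, is of order $n/(\varepsilon\log^2 n)$. The hard examples have alphabets of size $O(\log^3 n)$, and comparing two disjoint windows detects them in polylogarithmic time. Other thresholds cannot remove the delay unless they rely on differences that are a small fraction of the noise in MIS. Both bounds come from an extrapolation inequality for mutual information along mixtures, which does not depend on the alphabet sizes and is sharp up to absolute constants.

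## 1 Introduction

Imagine an autonomous laboratory with a long record of experiments behind it. One day, two things happen together. In some regions of the design space its instruments become less noisy, and in others its sampler starts repeating itself. The first event raises the mutual information between inputs and outputs, the second lowers it, and a substantial net change remains. How long will the laboratory take to notice?

Wang, Zeng, Liu and Ding [1] propose that such a system watch its **Mutual Information Surprise**, the difference $\hat I_{n+m}-\hat I_n$ between plug-in estimates before and after $m$ new observations. They replace a test band of width about $\log n/\sqrt n$ by one of width about $\sqrt m\log n/n$, and show by simulation that it reacts to several kinds of change. They give no guarantee on the time to react. It is therefore open how much their narrower band gains, and how much a still narrower one could gain.

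We show that the worst-case gain is only a constant factor. The obstacle is pooling. After a change from $P$ to $Q$, MIS follows the mutual information of a mixture of $P$ and $Q$. This quantity can stay almost constant until the new observations make up about a $1/\log^2 n$ fraction of the record. We also prove that it cannot stay that flat for longer.

Section 2 reviews earlier work. Section 3 states the extrapolation inequality and the delay bounds, Section 4 builds the hard examples, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Current Guarantees and Their Limitations

We first fix notation. An observation $Z=(X,Y)$ lies in a finite table $\mathcal X\times\mathcal Y$ with $K=|\mathcal X||\mathcal Y|$ cells. Logarithms are natural. A law $P$ has information density and mutual information
$$\iota_P(x,y)=\log\frac{P(x,y)}{P(x)P(y)},\qquad I(P)=\mathbb E_P\,\iota_P.$$
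We write $\hat I_k$ for the mutual information of the empirical law of the first $k$ observations, and
$$\mathrm{MIS}_{k,m}=\hat I_k-\hat I_{k-m}.$$

### Tests Based on Nested Samples

Comparing estimates from nested samples is an established way to monitor regression coefficients [4]. For mutual information, [1] combines the bounded differences of the plug-in estimator [2, 3] with McDiarmid's inequality [14]. For oversampled data and a level $\rho\in(0,1)$, the resulting band for $\mathrm{MIS}_{k,m}$ is
$$(|\mathcal Y|-1)\Big(\frac1{k-m}-\frac1k\Big)\ \pm\ \frac{\sqrt{2m\log(2/\rho)}\,\log k}{k}.\tag{1}$$
It is offered as an improvement on the standard deviation band
$$\pm\, z\sqrt{\frac{\log^2k}{k}+\frac{\log^2(k-m)}{k-m}},\tag{2}$$
where $z$ is a normal quantile.

Theorem 1 of [1] treats undersampled data and uses the center $\log(k/(k-m))$. We study version (1), which comes from the appendix of [1] and is used in its synthetic experiments. Some restriction on the alphabets is needed for any delay guarantee: as long as no input or output repeats, $\hat I_k=\log k$ whatever the law.

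### Tests Based on Disjoint Samples

A second family compares estimates from disjoint segments. Such rules are consistent for general functionals under regularity conditions [5]. For a fixed change in a sub-Gaussian mean, their delay is logarithmic in the length of the history [6]. Two-sample tests for a difference in entropy are studied in [7]. These results do not transfer to MIS, which never estimates $I(Q)$.

### Mixtures and Extrapolation

Mixing can both create and destroy mutual information; see [8] for examples and bounds. Our construction borrows moment matching from lower bounds for entropy estimation [9, 10], where the logarithm resists approximation of degree $N$ on $[N^{-2},1]$. Nodes at the squares come from dual polynomials in query complexity [11, 12]. Our upper bound uses the classical Fejér kernel.

Trefethen's estimates for analytic continuation along a strip [13] suggest the exponent that we obtain. They assume a bounded analytic function, however, and do not say which functions arise from mutual information.

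### Reflection

The guarantee in [1] concerns a system whose mutual information has not changed. To our knowledge, no upper or lower bound on the delay of MIS has been proved, and no sharp extrapolation inequality is known for mutual information along mixtures.

## 3 The Delay of Mutual Information Surprise

### 3.1 The Pooling Curve

We consider a single abrupt change.

**Assumption 1.** The observations $Z_1,Z_2,\dots$ are independent. The first $n$ have law $P$ and the rest have law $Q$. We write $\Delta=I(Q)-I(P)$.

After $sn$ new observations, the pooled data have average law $P_s=(P+sQ)/(1+s)$.

**Definition 1.** The *pooling curve* of $(P,Q)$ is $F(s)=I(P_s)-I(P)$. We also put $G(s)=(1+s)F(s)$.

Thus $F(m/n)$ is the quantity that $\mathrm{MIS}_{n+m,m}$ estimates. Expanding $(1+s)I(P_s)$ into sums of terms $u\log u$ and differentiating gives, for $s>0$,
$$G'(s)=\mathbb E_Q\,\iota_{P_s}-I(P),\qquad \lim_{s\to\infty}G'(s)=\Delta.\tag{3}$$

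Our first theorem determines how large a change a flat pooling curve can conceal.

**Theorem 1.** *For $0<t\le1$ and $0<\delta\le1/e$, let $\omega(t,\delta)$ be the supremum of $|\Delta|$ over all finite alphabets and all pairs $(P,Q)$ with $|F(s)|\le t\delta$ on $[0,t]$. There are absolute constants $c,C>0$ such that*
$$c\log\Big(1+\frac1{t\log^2(1/\delta)}\Big)\le\omega(t,\delta)\le C\log\Big(1+\frac1{t\log^2(1/\delta)}\Big).$$
*The lower bound is attained with either sign of $\Delta$.*

For example, take $t=1$. A small change of size $\varepsilon$ can move the pooled mutual information by only $\exp(-c'/\sqrt\varepsilon)$ while the data set doubles.

### 3.2 Bounding the Delay

**Definition 2.** A *band rule* is a family of intervals $B_{k,m}$. It raises an alarm at the first $k>n$ for which $\mathrm{MIS}_{k,m}\notin B_{k,m}$ for some $2\le m\le k/2$. Its *delay* is $k-n$.

This is the surprise trigger of [1] with no cap on the reflection period $m$. A cap can only lengthen the delay. Let $\mathrm{MIS}'_{k,m}$ denote the statistic on an *unchanged stream*, whose observations are all independent with law $P$.

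**Theorem 2 (Lower bound).** *Fix $\Delta\ne0$ and $\eta\in(0,1]$, and consider either of the horizons*
$$\text{(a)}\quad H=\Big\lfloor\frac{\eta\, n}{720\,(e^{16|\Delta|}-1)\log^2n}\Big\rfloor,\qquad\qquad\text{(b)}\quad H=\lfloor n^{1-\zeta}\rfloor\ \text{ for a fixed }\zeta\in(0,1).$$
*There are laws $P,Q$ with $I(Q)-I(P)=\Delta$, and a coupling of the stream in Assumption 1 with an unchanged stream, with the following property. With probability tending to one as $n\to\infty$, for all $n<k\le n+H$ and $2\le m\le k/2$,*
$$|\mathrm{MIS}_{k,m}-\mathrm{MIS}'_{k,m}|\le\frac{\eta\sqrt m}{k},\tag{4}$$
$$|\mathrm{MIS}_{k,m}|\le\frac{\sqrt m\,\log k}{k}.\tag{5}$$
*In case (a), the pair depends on $n$ and has alphabets of size $O(\log^3n)$. In case (b), the pair does not depend on $n$.*

Inequality (4) constrains every band rule, including one designed with knowledge of $P$, $Q$ and $n$. Suppose the rule has false alarm probability $p$ during these $H$ steps. Once its intervals are widened by $\eta\sqrt m/k$ on each side, it detects the change within $H$ steps with probability at most $p+o(1)$.

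The widening is small compared with the noise. In our examples, the linear part of $\mathrm{MIS}'_{k,m}$ has standard deviation at least $\sqrt m/(3k)$. We make no claim about rules that read MIS at a finer resolution.

**Theorem 3 (Upper bound).** *Fix $\varepsilon>0$ and $\gamma\in(0,1/2)$. Suppose that Assumption 1 holds with $|\Delta|\ge\varepsilon$ and $K\le n^{1-\gamma}$. Consider a band rule with $B_{n+m,m}\subseteq[-n^{-\gamma},n^{-\gamma}]$ for $2\le m\le n$. With probability tending to one, uniformly in $(P,Q)$, its delay is at most*
$$\frac{201\,n}{\gamma^2\,(e^{\varepsilon/8}-1)\log^2n}.$$

**Corollary 1.** *Fix $\varepsilon\in(0,1]$, and use band (1) with a fixed $\rho$ or band (2) with a fixed $z\ge1/2$. Under Assumption 1, for all large $n$, the worst median delay over pairs with $K\le\sqrt n$ and $|\Delta|\ge\varepsilon$ lies between two absolute constant multiples of*
$$\frac{n}{\varepsilon\log^2n}.$$

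*Proof.* Theorem 3 with $\gamma=1/3$ gives the upper bound. For the lower bound, use Theorem 2(a) with $\eta=1$ and $\Delta=\varepsilon$. On its alphabets the center of (1) is $o(\sqrt m/k)$, and $\sqrt{2\log(2/\rho)}>1.17$. Hence (1) contains every value allowed by (5). So does (2), whose half-width is at least $\log k/\sqrt{2k}$. ∎

### 3.3 What Makes a Change Invisible?

The reaction policy of [1] distinguishes changes in sampling from changes in the process. Either kind alone leaves a much larger trace than Theorem 1 allows.

**Proposition 1.** *Suppose that $P$ and $Q$ share the law of $X$, or share the conditional law of $Y$ given $X$. Then, for $0<t\le1$,*
$$\max\{|F(t/4)|,|F(t/2)|,|F(t)|\}\ge\min\{1,(t\Delta/22)^2\}.$$
*For such pairs, the delay bound in Theorem 3 can be replaced by $n^{1-\gamma'/2}$ for any fixed $\gamma'\in(0,\gamma)$.*

Table 1 summarizes the consequences. Its first two rows follow by taking $\gamma'$ close to $1/2$.

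**Table 1.** Worst-case median delay of band (1) for fixed $\varepsilon\le1$ and $K\le\sqrt n$.

| What changes | Delay |
|---|---|
| Only the input law | at most $n^{3/4+o(1)}$ |
| Only the conditional law | at most $n^{3/4+o(1)}$ |
| Both | $\Theta\big(n/(\varepsilon\log^2n)\big)$ |

### 3.4 A Remedy: Keeping the Windows Apart

The changes in Theorem 2 are easy to detect without pooling. Let $W=\lceil\log^7n\rceil$. Compare the plug-in estimates from the last $W$ observations and from the $W$ before them, and raise an alarm when they differ by more than $|\Delta|/2$.

On a window drawn from a single law, the bias is at most $3K/W=o(1)$ by Lemma 3 below. Changing one observation moves the estimate by $O(\log W/W)$ [2, 3]. By McDiarmid's inequality, the error therefore exceeds $|\Delta|/5$ with probability $\exp(-\Omega(W/\log^2W))=o(1/n)$. With probability tending to one, this rule detects the change within $W$ steps, and on the unchanged stream it raises no alarm during $n<k\le2n$.

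## 4 Scenario Analysis

We build the hard examples from idealized versions of two scenarios simulated in [1]. Throughout this section, $Q$ is supported inside the support of $P$. Let $b_{XY},b_X,b_Y$ be the ratios $Q/P$ for the cell, row and column of an observation. Then
$$d_s:=\iota_{P_s}-\iota_P=\log\frac{(1+sb_{XY})(1+s)}{(1+sb_X)(1+sb_Y)}.\tag{6}$$
In every scenario, $\iota_P$ has the same law under $P$ and $Q$. Equation (3) then reads $G'(s)=\mathbb E_Q\,d_s$.

**Scenario 1: Noise Decrease.** Let $P$ be uniform on an $r\times r$ table, and let $Q$ be uniform on its diagonal. On the support of $Q$,
$$d_s=\log\frac{1+sr}{1+s}.$$

**Scenario 2: Over-Exploitation.** Let $P$ be uniform on the diagonal, and let $Q$ be concentrated on one diagonal cell. On the support of $Q$,
$$d_s=-\log\frac{1+sr}{1+s}.$$

**Scenario 3: Both at Once.** Take sizes $r_i$ and signed weights $w_i$ with $\sum_i|w_i|=1$. Place blocks of these sizes on disjoint rows and columns. Block $i$ has mass $|w_i|$ under both laws. It follows Scenario 1 if $w_i>0$ and Scenario 2 if $w_i<0$. Since $\iota_P$ is constant on the support of each block, its law is unchanged, and
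$$G'(s)=\sum_iw_i\log\frac{1+sr_i}{1+s},\qquad\Delta=\sum_iw_i\log r_i.$$

The weights can cancel the first sum near $s=0$ without cancelling the second. For instance, sizes $(2,3)$ and weights $(2/3,-1/3)$ give a $5\times5$ table with
$$\Delta=\tfrac13\log\tfrac43\approx0.096,\qquad G'(s)=\tfrac13\log\Big(1+\frac{s^2}{(1+s)(1+3s)}\Big),\qquad 0\le F(s)\le\frac{s^3}9.$$
Ten percent more data move its pooled mutual information by less than $0.00012$.

**Scenario 4: A Diluted Change.** To hide a smaller change for longer, take a pair $(P^0,Q^0)$ from Scenario 3 and a number $\kappa\in(0,1]$. Put three parts on disjoint rows and columns:

| Part | Under $P$ | Under $Q$ |
|---|---|---|
| Core | $P^0/4$ | $\kappa Q^0/4$ |
| Copy | $P^0/4$ | $(2-\kappa)P^0/4$ |
| $2\times2$ block | $1/8$ in each cell | $(2-\kappa)/8$ in each diagonal cell, $\kappa/8$ in each other cell |

The law of $\iota_P$ is again unchanged. It equals $\log2$ with probability $1/2$, and otherwise it has the law of $\log4+\iota_{P^0}$ under $P^0$.

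On the support of $Q$ in core block $i$, equation (6) gives
$$d_s=\operatorname{sgn}(w_i)\log\frac{1+\kappa sr_i}{1+\kappa s}+\log\frac{1+s}{1+\kappa s}.$$
On the copy it gives $d_s=\log\frac{1+s}{1+(2-\kappa)s}$. In $\mathbb E_Q\,d_s$, the off-diagonal cells of the $2\times2$ block cancel the second core term, and its diagonal cells cancel the copy. Therefore
$$G'(s)=\frac\kappa4\sum_iw_i\log\frac{1+\kappa sr_i}{1+\kappa s}.\tag{7}$$

Inspection also shows that $\iota_P\ge0$ and $b_X,b_Y\le\max(1,b_{XY})$ on the support of $P$. Differentiating (6) then gives
$$|d_s-d_{s'}|\le|s-s'|\,\Lambda,\qquad\Lambda:=2\max(1,b_{XY}).\tag{8}$$

The following lemma chooses the sizes and weights.

**Lemma 1.** *Let $\Delta\ne0$, let $N\ge1$ be an integer, and put $\Gamma=5(e^{16|\Delta|}-1)$. There is a pair as in Scenario 4 with $I(Q)-I(P)=\Delta$ and the following properties, where $c,C>0$ depend only on $\Delta$.*

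1. *For all $s>0$, $|G'(s)|\le(8\Gamma N^2s)^{N+1}$.*
2. *Both alphabets have at most $CN^3$ symbols, and every positive cell of $P$ has mass at least $c\,4^{-N}N^{-6}$.*
3. *There are sets of cells $A_1,\dots,A_N$ with $P(A_j)\le j^{-4}e^{-j^2/(2N)}$ and $b_{XY}\le1+8\Gamma j^2$ on $A_j$. Outside these sets, $b_{XY}\le C$.*

## 5 Conclusion

For independent observations on tables with at most $\sqrt n$ cells, the worst-case delay of the oversampled MIS test is of order $n/(\varepsilon\log^2n)$ for each fixed $\varepsilon\le1$. The standard deviation test that it was meant to replace has the same order. This delay requires the sampling and the process to change together, and on our hard examples it disappears when new observations are kept apart from old ones.

The delay bounds are asymptotic, and their constants are far apart. Finding the leading constant and allowing adaptively chosen inputs remain open.

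## Appendix

We first prove the statements about the pooling curve: Lemma 1, Theorem 1 and the inequality in Proposition 1. We then linearize the plug-in estimator and prove the delay bounds.

### Proof of Lemma 1

Put $\varepsilon=|\Delta|$. If $e^{16\varepsilon}\le2$, take $r_*=3$ and $\kappa=16\varepsilon/\log2$. Otherwise take $r_*=\lceil2e^{16\varepsilon}\rceil-1$ and $\kappa=1$. In both cases,
$$r_*\ge3,\qquad\kappa\le1,\qquad\kappa r_*\le\Gamma,\qquad\kappa\log\frac{r_*+1}2\ge16\varepsilon.\tag{9}$$

**Step 1. The weights.** Let $r_j=1+8r_*j^2$ for $0\le j\le N$. Let $\ell_j$ be the value at $r_*$ of the $j$th Lagrange basis polynomial for these nodes. With $x=(r_*-1)/(8r_*)\in[1/12,1/8]$, we have for $j\ge1$
$$|\ell_j|=\prod_{\substack{0\le i\le N\\ i\ne j}}\frac{|x-i^2|}{|j^2-i^2|}=\frac{2x\beta_j}{j^2}\prod_{\substack{1\le i\le N\\i\ne j}}\Big(1-\frac x{i^2}\Big),\qquad\beta_j=\frac{N!^2}{(N-j)!\,(N+j)!}.$$
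The last product lies in $[1/2,1]$. Also $\beta_j\ge\binom{2N}{N}^{-1}\ge4^{-N}$, and
$$\beta_j=\prod_{i=1}^j\Big(1-\frac j{N+i}\Big)\le e^{-j^2/(2N)}.$$
Hence
$$\frac{4^{-N}}{12j^2}\le|\ell_j|\le\frac{e^{-j^2/(2N)}}{4j^2},\qquad\sum_{j\ge1}|\ell_j|<\frac12.\tag{10}$$

Let $w$ be a number with $|w|\le1/2$, chosen below. Use a block of size $r_*$ and weight $w$, and blocks of size $r_j$ and weight $-w\ell_j$ for $1\le j\le N$. Put the remaining mass, at least $1/4$, in a block of size one.

**Step 2. The curve.** The interpolation error for the function $r\mapsto1/(r+v)$ is
$$\frac1{r_*+v}-\sum_{j=0}^N\frac{\ell_j}{r_j+v}=\frac1{r_*+v}\prod_{j=0}^N\frac{r_j-r_*}{r_j+v}.$$
Indeed, after multiplication by $r_*+v$, both sides are polynomials of degree at most $N+1$ in the evaluation point, vanish at the nodes, and equal one at $-v$. Since $r_0=1$, this error equals $-h(v)$, where
$$h(v)=\frac{r_*-1}{(1+v)(r_*+v)}\prod_{j=1}^N\frac{r_j-r_*}{r_j+v}>0.$$
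Now use $\sum_{j=0}^N\ell_j=1$ and
$$\log\frac{1+ur}{1+u}=\int_{1/u}^\infty\Big(\frac1{1+v}-\frac1{r+v}\Big)dv.$$
Blocks of size one contribute nothing to (7), so (7) and (3) become
$$G'(s)=\frac{\kappa w}4\int_{1/(\kappa s)}^\infty h(v)\,dv,\qquad I(Q)-I(P)=\frac{\kappa w}4\int_0^\infty h(v)\,dv.$$

**Step 3. The size of the change.** The product in $h$ is at most one. For $0\le v\le r_*$, it is at least
$$1-\sum_{j\ge1}\frac{2r_*}{8r_*j^2}>\frac12.$$
Integrating the other factor gives
$$\frac12\log\frac{r_*+1}2\le\int_0^\infty h(v)\,dv\le\log r_*.$$
Take $w=4\Delta/(\kappa\int_0^\infty h)$. Then $I(Q)-I(P)=\Delta$, and $|w|\le1/2$ by (9). Moreover, $|w|$ is bounded below by a positive number depending only on $\Delta$.

**Step 4. The three properties.** For $v\ge1/(\kappa s)$, each factor in the product is at most $8\Gamma N^2s$. The remaining factor of $h$ has integral at most $r_*\kappa s\le\Gamma s$ over this range. This proves property 1.

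Property 2 follows from $r_j=O(j^2)$ and (10). For property 3, let $A_j$ be the support of $Q$ in the core block of size $r_j$. There $b_{XY}=\kappa r_j$, and $P(A_j)=|w\ell_j|/(4r_j)$. Elsewhere $b_{XY}\le\max(2,\Gamma)$. ∎

### Proof of Theorem 1

The upper bound needs the pooling curve only on a finite grid.

**Lemma 2.** *Let $0<t\le1$, let $N\ge1$ be an integer, and let $\delta\ge0$. Suppose that $|F(it/(4N))|\le t\delta$ for all integers $2N\le i\le4N$. Then*
$$|\Delta|\le4\log\Big(1+\frac2{tN^2}\Big)+e^{5N}\delta.$$

*Proof.* **Step 1. A formula for $G'$.** On the support of $Q$, let $a_{XY},a_X,a_Y$ be the ratios $P/Q$ for the cell, row and column. Each is nonnegative and has $Q$-mean at most one. By (3),
$$G'(s)=\Delta+\mathbb E_Q\Big[\log\Big(1+\frac{a_{XY}}s\Big)+\log\Big(1+\frac1s\Big)-\log\Big(1+\frac{a_X}s\Big)-\log\Big(1+\frac{a_Y}s\Big)\Big].\tag{11}$$

**Step 2. Points where $G'$ is small.** Put $\tau=t/2$. The grid divides $[\tau,2\tau]$ into $2N$ intervals, and $|G|\le2t\delta$ at their endpoints. Apply the mean value theorem to every other interval. This gives $\sigma_1,\dots,\sigma_N\in[1,2]$ with
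$$|G'(\tau\sigma_i)|\le16N\delta,\qquad|\sigma_i-\sigma_j|\ge\frac{|i-j|}{2N}.$$

**Step 3. Extrapolation weights.** With $T_N$ the Chebyshev polynomial, define
$$p(a)=\frac{(1+a)^N}{2N^2}\Big[1-T_N\Big(\frac{a-1}{a+1}\Big)\Big].$$
Since $T_N(1)=1$ and $T_N'(1)=N^2$, this is a monic polynomial of degree $N-1$. Partial fractions give
$$S(a):=\frac{p(a)}{\prod_i(a+\sigma_i)}=\sum_i\frac{\nu_i}{a+\sigma_i},\qquad\sum_i\nu_i=1.$$
On $[-1,1]$ we have $|T_N|\le1$ and $|T_N'|\le N^2$. As $\sigma_i\ge1$, it follows that for $a\ge0$,
$$0\le S(a)\le\min\Big(\frac1{N^2},\frac1{1+a}\Big)\le\frac2{a+N^2}.$$
Integrating from zero,
$$0\le\phi(a):=\sum_i\nu_i\log\Big(1+\frac a{\sigma_i}\Big)\le2\log\Big(1+\frac a{N^2}\Big).\tag{12}$$

To bound the weights, let $\sigma\in[1,2]$. At $a=-\sigma$, the polynomial $(1+a)^NT_N(\frac{a-1}{a+1})$ equals
$$\tfrac{(-1)^N}2\big[(\sqrt\sigma-1)^{2N}+(\sqrt\sigma+1)^{2N}\big].$$
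Hence $|p(-\sigma)|\le6^N/N^2$. Since $\nu_i=p(-\sigma_i)/\prod_{j\ne i}(\sigma_j-\sigma_i)$,
$$\sum_i|\nu_i|\le\frac{6^N}{N^2}\sum_{i=1}^N\frac{(2N)^{N-1}}{(i-1)!\,(N-i)!}=\frac{6^N}{N^2}\,\frac{(4N)^{N-1}}{(N-1)!}\le\frac{6^N(4e)^{N-1}}{N^2}.$$
With Step 2, this gives $|\sum_i\nu_iG'(\tau\sigma_i)|\le2\cdot66^N\delta\le e^{5N}\delta$.

**Step 4. Recovering $\Delta$.** By (11),
$$\sum_i\nu_iG'(\tau\sigma_i)=\Delta+\mathbb E_Q\big[\phi(a_{XY}/\tau)+\phi(1/\tau)-\phi(a_X/\tau)-\phi(a_Y/\tau)\big].$$
By (12) and Jensen's inequality, each of the four expectations lies in $[0,2\log(1+1/(\tau N^2))]$. Two enter with each sign, so the lemma follows. ∎

To prove Theorem 1, write $L=\log(1/\delta)\ge1$. Lemma 2 with $N=\lceil L/10\rceil$ gives
$$\omega(t,\delta)\le4\log\Big(1+\frac{200}{tL^2}\Big)+e^5e^{-L/2}.$$
Since $t\le1$ and $e^{-L/2}=O(\log(1+L^{-2}))$, this is the required upper bound.

For the lower bound, apply Lemma 1 with $N=\lceil L\rceil\le2L$ and
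$$\Delta=\pm\frac1{16}\log\Big(1+\frac1{40e\,tN^2}\Big).$$
Then $8\Gamma N^2t=1/e$, so $|F(s)|\le|G(s)|\le te^{-N-1}\le t\delta$ on $[0,t]$. In both bounds, concavity of the logarithm moves the constants outside. ∎

### Proof of the Inequality in Proposition 1

Differentiating (11) gives
$$G''(s)=\mathbb E_Q\Big[\frac1{s+a_{XY}}+\frac1{s+1}-\frac1{s+a_X}-\frac1{s+a_Y}\Big].$$
If the input law is shared, then $a_X=1$, and we set $(U,V)=(a_{XY},a_Y)$. If the conditional law is shared, then $a_{XY}=a_X$, and we set $(U,V)=(a_Y,1)$. In both cases $\mathbb E_Q[U\mid V]\le V$ and $\mathbb E_QV\le1$. By Jensen's inequality,
$$q(v):=\mathbb E_Q\min(V,v)-\mathbb E_Q\min(U,v)\in[0,1].$$
The identity $\frac1s-\frac1{s+a}=\int_0^\infty\frac{2\min(a,v)}{(s+v)^3}\,dv$ now gives
$$|G''(s)|=\int_0^\infty\frac{2q(v)}{(s+v)^3}\,dv.$$
In particular, $|G''|$ is nonincreasing. Integrate from $s$ to infinity and split at $s+v=B$:
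$$|\Delta-G'(s)|\le\int_0^\infty\frac{q(v)}{(s+v)^2}\,dv\le\inf_{B>0}\Big(\frac B2|G''(s)|+\frac1B\Big)=\sqrt{2|G''(s)|}.$$

Let $D$ be the maximum in the proposition, and suppose $D\le1$. The second difference of $G$ at $0,t/4,t/2$ yields a point $s_0<t/2$ with $|G''(s_0)|\le96D/t^2$. The mean value theorem yields $s_1\in(t/2,t)$ with $|G'(s_1)|\le8D/t$. Taking $s=s_1$ above,
$$|\Delta|\le\frac{8D+\sqrt{192D}}{t}\le\frac{22\sqrt D}t.\qquad∎$$

### Linearizing the Plug-in Estimator

Every law $P$ satisfies
$$\mathbb E_P\,e^{\iota_P}\le\sum_{x,y}P(y\mid x)\le|\mathcal X|,\qquad\mathbb E_P\,e^{-\iota_P}\le1.\tag{13}$$
For a bounded random variable $f$ and real $u$, we also use
$$\log\mathbb E\,e^{u(f-\mathbb Ef)}\le\mathbb E\big[e^{uf}-1-uf\big]\le\frac{u^2}2\,\mathbb E\big[f^2e^{|uf|}\big].\tag{14}$$

**Lemma 3.** *Let $Z_1,\dots,Z_k$ be independent with average law $\bar P$. For each cell, row or column $A$ of positive mass, let $M_k(A)$ be its count and let $\bar M_k(A)=k\bar P(A)$. Put $g(a,b)=a\log(a/b)-a+b$. Then*
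$$k\hat I_k=\sum_{i\le k}\iota_{\bar P}(Z_i)+R_k,\qquad R_k=\sum_A\pm\, g\big(M_k(A),\bar M_k(A)\big),\tag{15}$$
*with plus signs for cells and minus signs for rows and columns. Moreover, for an absolute constant $C$,*
$$|\mathbb E\hat I_k-I(\bar P)|\le\frac{3K}k,\qquad\mathbb E|\hat I_k-I(\bar P)|\le\frac{3K}k+\frac{C\log(2K)}{\sqrt k}.$$

*Proof.* Expanding the logarithms gives (15), because the terms $-a+b$ sum to zero over the cells, over the rows and over the columns. We have $0\le g(a,b)\le(a-b)^2/b$ and $\operatorname{Var}M_k(A)\le\bar M_k(A)$, so $\mathbb E|R_k|\le3K$. The first sum in (15) has mean $kI(\bar P)$ and variance at most $k\,\mathbb E_{\bar P}\,\iota_{\bar P}^2$. By (13) and Markov's inequality, $\mathbb E_{\bar P}\,\iota_{\bar P}^2=O(\log^2(2K))$. ∎

### Proof of Theorem 2

Use the pair from Lemma 1. In case (a), take $N=\lfloor\frac14\log n\rfloor$. In case (b), take a fixed $N$ with $\zeta(N+1)\ge1/2$. Implied constants may depend on $\Delta,\eta,\zeta$, and $n$ is large. Put
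$$t=\frac Hn,\qquad\lambda=\frac{9\log n}\eta,\qquad V_P=\mathbb E_P\big[\Lambda^2e^{\lambda t\Lambda}\big],\qquad V_Q=\mathbb E_Q\big[\Lambda^2e^{\lambda t\Lambda}\big].$$

**Step 1. Estimates on the pair.** By property 2, $K=O(\log^6n)$ and every positive cell of $P$ has mass at least $n^{-1/2}$. We claim that
$$\sqrt H\sup_{s\le t}|G'(s)|\to0,\qquad t\max\Lambda\le1,\qquad\lambda^2tV_P=o(\log n).\tag{16}$$
In case (b), this follows from $t\le n^{-\zeta}$, the boundedness of $\Lambda$, and property 1, which gives $\sup_{s\le t}|G'(s)|=O(n^{-1/2})$.

In case (a), we have $t\Gamma\le\eta/(144\log^2n)$. Hence $8\Gamma N^2t\le1/288<e^{-4}$, and property 1 gives $\sup_{s\le t}|G'(s)|\le1/n$. On $A_j$ we have $\Lambda\le2+16\Gamma j^2$, and elsewhere $\Lambda=O(1)$. This proves the second claim. It also gives $\lambda t\Lambda\le o(1)+j^2/\log n$ on $A_j$. Since $P(A_j)\le j^{-4}e^{-2j^2/\log n}$,
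$$V_P=O\Big(1+\sum_{j\ge1}e^{-j^2/\log n}\Big)=O(\sqrt{\log n}).$$
As $\lambda^2t=O(1)$, the third claim follows.

Finally, $b_{XY}\le\Lambda\le1/t$ implies $tV_Q\le V_P$ in both cases.

**Step 2. The coupling.** Let $Z'_i=Z_i$ for $i\le n$. For $i>n$, draw independent pairs with $Z_i\sim Q$, $Z_i'\sim P$ and
$$\iota_P(Z_i)=\iota_P(Z_i').$$
This is possible because $\iota_P$ has the same law under $P$ and $Q$. Primes refer to the unchanged stream.

**Step 3. The remainders.** For $n/2\le k\le n+H$, every mean count in Lemma 3 is at least $\sqrt n/2$. We use the Chernoff bound
$$\Pr(|M-\bar M|\ge u\bar M)\le2e^{-u^2\bar M/3},\qquad 0<u\le1.$$
A union bound shows that, with probability tending to one, all these counts in both streams satisfy
$$|M-\bar M|\le3\sqrt{\bar M\log n}\le n^{-1/5}\bar M.$$
On this event, $|R_k|\le27K\log n$.

The partial derivatives of $g$ are $\log(a/b)$ and $1-a/b$. Both are $O(n^{-1/5})$ on the convex set $|a-b|\le n^{-1/5}b$. From one time to the next, the cell counts and their means each change by one in $\ell_1$ norm, and the same holds for rows and columns. Thus $|R_k-R_{k-1}|=O(n^{-1/5})$.

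The smaller of two bounds is at most their geometric mean. Therefore, uniformly over $n/2\le l<k\le n+H$,
$$|R_k-R_l|=O\Big(\sqrt{(k-l)\,n^{-1/5}K\log n}\Big)=o\big(\sqrt{k-l}\big).\tag{17}$$
The same holds for $R'$.

**Step 4. Proof of (4).** Let $U_k=k(\hat I_k-\hat I_k')$, which vanishes for $k\le n$. For $k\ge n$, put $s_k=(k-n)/n$. By (15) and the coupling,
$$U_k=\sum_{i\le k}d_{s_k}(Z_i)+R_k-R_k'.$$
Since $\mathbb E_Q\,\iota_P=I(P)$, the sum has mean $kF(s_k)=nG(s_k)$.

Fix $n\le l<k\le n+H$ and put $m=k-l$. By (16), $n|G(s_k)-G(s_l)|=o(\sqrt m)$. Together with (17), this gives
$$U_k-U_l=\sum_{i\le k}(f_i-\mathbb Ef_i)+o(\sqrt m),$$
where $f_i=(d_{s_k}-d_{s_l})(Z_i)$ for $i\le l$, and $f_i=d_{s_k}(Z_i)$ for $l<i\le k$.

The $f_i$ are independent. By (8), those of the first kind are bounded in absolute value by $(m/n)\Lambda(Z_i)$, and those of the second kind by $t\Lambda(Z_i)$. Since $m/n\le t$,
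$$\sum_i\mathbb E\big[f_i^2e^{\lambda|f_i|}\big]\le\frac{m^2}{n^2}(nV_P+HV_Q)+mt^2V_Q\le3mtV_P.$$
Apply (14) with $u=\pm\lambda/\sqrt m$, and then Markov's inequality:
$$\Pr\Big(\Big|\sum_i(f_i-\mathbb Ef_i)\Big|>\frac\eta3\sqrt m\Big)\le2\exp\Big(-3\log n+\frac32\lambda^2tV_P\Big)=n^{-3+o(1)}.$$
There are at most $n^2$ pairs $(l,k)$. So with probability tending to one, $|U_k-U_l|\le\frac\eta2\sqrt{k-l}$ for all of them. This extends to $0\le l<n$, where $U_l=U_n=0$.

Now take a window with $m\le l=k-m$. Then
$$k\,|\mathrm{MIS}_{k,m}-\mathrm{MIS}'_{k,m}|\le|U_k-U_l|+\frac ml|U_l|\le\frac\eta2\sqrt m+\frac\eta2\frac m{\sqrt l}\le\eta\sqrt m.$$

**Step 5. Proof of (5).** Put $\xi_i=\iota_P(Z_i')-I(P)$. By (15) and Step 3, with $l=k-m$,
$$k\,\mathrm{MIS}'_{k,m}=\sum_{l<i\le k}\xi_i-\frac ml\sum_{i\le l}\xi_i+o(\sqrt m).\tag{18}$$
The variable $\iota_P$ equals $\log2$ with probability $1/2$ and is otherwise at least $\log4$. Hence $\xi_i$ has standard deviation at least $\frac12\log2>\frac13$, which gives the noise level quoted after Theorem 2.

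We bound $\sum\xi_i$ over all intervals of indices in $[1,2n]$, according to their length $j$.

*Long intervals, $j\ge240^2$.* By $\iota_P\ge0$, Jensen's inequality and (13),
$$\mathbb E_P\big[\iota_P^2e^{\iota_P/8}\big]=O\big(\mathbb E_P\,e^{\iota_P/4}\big)=O(|\mathcal X|^{1/4})=o(\log n).$$
Apply (14) with $u=\pm30/\sqrt j$, so that $|u|\le1/8$. The sum exceeds $0.1\sqrt j\log n$ in absolute value with probability at most $n^{-3+o(1)}$. There are $O(n^2)$ such intervals.

*Short intervals, $2\le j<240^2$.* By (13), the sum exceeds $1.1\log n$ with probability at most $|\mathcal X|^jn^{-1.1}$. It is always at least $-j\log|\mathcal X|=-o(\log n)$. There are $O(n)$ such intervals, and $1.1\le0.8\sqrt j$.

With probability tending to one, the right side of (18) is therefore at most $0.9\sqrt m\log n+o(\sqrt m)$ in absolute value for every window. Adding (4) proves (5). ∎

### Proof of Theorem 3 and the Delay Bound in Proposition 1

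By Lemma 3, uniformly over $m\le n$ and the admissible pairs,
$$\mathbb E\,|\mathrm{MIS}_{n+m,m}-F(m/n)|=O(n^{-\gamma}).$$
By Markov's inequality, it suffices to find an integer $m\ge2$, no larger than the claimed delay, for which $n^\gamma|F(m/n)|\to\infty$ uniformly. This integer may depend on $(P,Q)$.

For Theorem 3, take $N=\lfloor\gamma\log n/10\rfloor$. Let $H$ be the least multiple of $4N$ such that
$$H\ge\frac{2n}{N^2(e^{\varepsilon/8}-1)}.$$
For large $n$, $H$ is at most the claimed delay and $t=H/n\le1$. The first term in the bound of Lemma 2 is at most $\varepsilon/2$, and $e^{5N}\le n^{\gamma/2}$. Hence some point of its grid, which has the form $m/n$ for an integer $m\in[H/2,H]$, satisfies
$$|F(m/n)|\ge\tfrac12\,t\,\varepsilon\,n^{-\gamma/2}.$$
Since $t$ is of order $1/\log^2n$, this is enough.

For Proposition 1, let $H$ be the largest multiple of four not exceeding $n^{1-\gamma'/2}$. The inequality in that proposition, with $t=H/n$, gives $m\in\{H/4,H/2,H\}$ with $|F(m/n)|=\Omega(n^{-\gamma'})$. This is enough because $\gamma'<\gamma$. ∎
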